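\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{question}{Question}

\newcommand{\reg}{r_{\rm reg}}
\newcommand{\eps}{\varepsilon}

\title{Exponentially Hard Formulae on Which Backtracking Is Asymptotically as Good as Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Resolution can reuse the clauses it derives, while backtracking and DPLL cannot. The largest advantage this gives is known to be exponential. We ask for the smallest one, on formulae whose proofs are much longer than the formulae themselves, and show that it can be negligible. Given $k$ and $\eps$, we build in time polynomial in $\log k$ and $1/\eps$ a formula whose optimal search trees, optimal regular resolution proofs and optimal unrestricted resolution proofs all have size between $(1-\eps)k$ and $k$. These formulae contain long clauses, and have to: with at most $b$ literals per clause, resolution always saves a fraction $1/b$ of the search tree, up to an additive term that is polynomial for fixed $b$. There are nevertheless 3-CNF formulae with $m$ clauses and proof size $2^{m^{\Omega(1)}}$ on which resolution gains only a constant factor.
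\end{abstract}

\section{Introduction}

A set of clauses can be proved unsatisfiable by a search over partial assignments, as in backtracking and DPLL \cite{dll}, or by deriving new clauses, as in resolution \cite{robinson}. Every search tree can be read as a resolution proof in which no derived clause is used twice. Reusing clauses can make proofs exponentially shorter \cite{begj,biw}, and this is the usual explanation of why solvers learn clauses. Such results describe the formulae on which reuse helps most. This paper is about those on which it helps least. A search tree of exponential size meets the same few clauses over and over, so one may expect that much of its work can always be shared. We show that this is false. There are formulae of polynomial length and exponential proof size on which the best resolution proof is shorter than the best search tree by a factor of only $1+o(1)$. Throughout, ``exponential'' means $2^{m^{\eta}}$ for a constant $\eta>0$, where $m$ is the length of the formula.

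The question comes from the work of Liberatore \cite{lib} on optimal choices in DPLL and resolution. Several of his reductions need a short formula whose optimal proof size is large and known. He builds such formulae for DPLL with restricted branching, conjectures that they exist for backtracking, and leaves open whether his rules for combining formulae apply to resolution. One may then ask for a single formula whose proof size is known, and is the same, for backtracking and for resolution. We build one for every size $k$, up to a relative error $\eps$, in time polynomial in $\log k$ and $1/\eps$, and we show that the error cannot be removed. The two sizes can also be prescribed separately, provided that the one for resolution is the smaller and is at least a fixed polynomial in $1/\eps$ and the logarithm of the other.

The answer depends on the length of the clauses. If clauses have at most three literals, resolution always saves a third of the search tree, apart from a polynomial additive term. We prove that its gain on such formulae may still be bounded by a constant factor when the proofs are exponential.

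The main difficulty is that we need a lower bound for unrestricted resolution that loses nothing in the exponent, and not even a constant factor. The closest earlier bounds we know \cite{aln,bi} leave an unbounded factor between resolution and search trees, and an exponential one when the sizes are exponential. Our formulae are derived from the colored local search formulae \cite{kst}, which Thapen \cite{thapen} used for a tradeoff between length and width.

Section~\ref{sec-prelim} contains the definitions and the precise question. Section~\ref{sec-trees} presents the formulae and their search trees, and Section~\ref{sec-res} proves the lower bound. Formulae of given proof size are obtained in Section~\ref{sec-given}, and short clauses are considered in Section~\ref{sec-short}. Section~\ref{sec-concl} compares the results and the methods with earlier work.

\section{Preliminaries}
\label{sec-prelim}

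A formula is a set of clauses, and a clause is a disjunction of literals, which we treat as a set. The length of a formula is the total number of literals in it. A formula is in 3-CNF if each clause has at most three literals. If $l$ is a literal, $F\vee l$ is the result of adding $l$ to every clause of $F$.

\subsection{Backtracking and DPLL}

A \emph{search tree} of $F$ is a binary tree whose nodes are labeled with variables, none of them repeated along a branch. The two subtrees of a node correspond to the two values of its variable. The partial assignment leading to each empty subtree must falsify a clause of $F$. The size of a tree is its number of nodes; empty subtrees are not counted. We write $s(F)$ for the least size of a search tree of $F$. This is the optimal backtracking tree size of \cite{lib}, since an optimal tree does not branch after a clause is falsified, nor on a variable that has disappeared from the formula.

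DPLL simplifies the formula by unit propagation and by the monotone literal rule before it branches. Its trees do not count the assignments made by these rules. In restricted-branching DPLL, only the variables of a given set may label the nodes.

\subsection{Resolution}

A resolution step derives $A\vee B$ from $A\vee x$ and $B\vee\neg x$; the variable $x$ is its \emph{pivot}. A proof of $F$ is a derivation of the empty clause from $F$, and its size is its number of steps. It is \emph{regular} if no path in it contains two steps with the same pivot. We write $r(F)$ and $\reg(F)$ for the least size of a proof and of a regular proof. The standard conversion of a search tree into a regular proof takes at most one step per node, so
\[
r(F)\le\reg(F)\le s(F).
\]
The following notion lets us treat proofs and trees together.

\begin{definition}
A \emph{proof graph} of $F$ is a rooted DAG labeled with clauses. The root has the empty clause. An inner node, called a \emph{step}, has a clause $C$, a pivot $x$, and two children whose clauses are contained in $C\vee x$ and in $C\vee\neg x$, respectively. The clause of each leaf contains a clause of $F$.
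\end{definition}

A resolution proof is a proof graph. A search tree becomes one if each node and each empty subtree is labeled with the negation of the assignment leading to it. In this second case the clause of a child always contains that of its parent. In both cases the number of steps is the size. A total assignment that falsifies the clause of a step also falsifies the clause of one of its children.

\subsection{Which Gap?}

It is easy to have $r(F)=s(F)$. The chain
\[
\{x_1,\ \neg x_1\vee x_2,\ \ldots,\ \neg x_{k-1}\vee x_k,\ \neg x_k\}
\]
has a search tree of size $k$. Every proof of it uses all clauses, and hence has each variable as a pivot. Both sizes are therefore $k$. This formula is as long as its proof, however, so there is nothing to reuse. The case of interest is that in which $k$ is written in binary, as in \cite{lib}.

\begin{question}
How close to $1$ can the ratio $s(F)/r(F)$ be, if $r(F)$ is exponential in the length of $F$?
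\end{question}

\subsection{Sums of Formulae}

The sum of two formulae on disjoint variables is $F+H=(F\vee x)\cup(H\vee\neg x)$, where $x$ is a new variable \cite{lib}.

\begin{lemma}
\label{sum}
If $F$ and $H$ are unsatisfiable and share no variables, then $s(F+H)=s(F)+s(H)+1$ and
\[
r(F)\le r(F+H)\le\reg(F+H)\le\reg(F)+\reg(H)+1.
\]
\end{lemma}

\begin{proof}
The equality is proved in \cite[Section 2.4]{lib}. Setting $x$ to false turns a proof of $F+H$ into a proof of $F$ that is no longer. Regular proofs of $F$ and $H$ give derivations of $x$ and $\neg x$, and one more step completes a regular proof of the sum.
\end{proof}

\section{DPLL and Backtracking}
\label{sec-trees}

In this section we define the formulae and bound the size of their search trees. A formula describes a layered graph in which each vertex points to a vertex of the next layer. The first vertex has all of $K$ colors, colors are passed along the pointers, and no vertex of the last layer has all colors. Each color carries a fingerprint of the route it has followed. A proof can then remember either the route or the colors, and we shall see that the two options cost the same.

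The condition on the last layer is expressed by a circuit of conjunctions.

\begin{definition}
A \emph{test} is a DAG with sources $1,\ldots,K$, where $K\ge2$, and a single sink. The sources are its \emph{inputs}. The other nodes are its \emph{gates}, and each has at least two distinct predecessors. The \emph{size} $n$ of the test is the number of nodes other than the sink.

For a gate $g$ and a set of nodes $X$, the \emph{cone} of $g$ outside $X$ consists of the nodes $h\ne g$ having a path to $g$ on which no node before $g$ is in $X$. For positive integers $E$ and $L$, the test is \emph{$(E,L)$-robust} if, whenever $|X|<E$, the cone of some gate outside $X$ contains at least $L$ inputs.
\end{definition}

Taking $X$ to be the set of inputs shows that $E\le K\le n$. The simplest test is the \emph{star}, whose only gate is the sink. It has size $K$ and is $(K-L+1,L)$-robust for every $L\le K$. No other test is needed before Section~\ref{sec-short}.

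Let $\Gamma$ be a test, let $d\ge1$ and $q>K$ be integers, and let $P$ be either $1$ or a prime not smaller than $q$. We take layers of \emph{vertices} $V_0=\{u_0\},V_1,\ldots,V_d$. Each layer after $V_0$ has $q$ vertices, numbered from $0$ to $q-1$, and $\langle v\rangle$ is the number of $v$. The vertices of $V_d$ are the \emph{terminals}. The inputs of $\Gamma$ are also called \emph{colors}. Every variable belongs to one vertex.

\begin{itemize}
\item For each $u\in V_i$ with $i<d$, fix a tree $B_u$ whose inner nodes have two children and whose leaves are the vertices of $V_{i+1}$. The vertex $u$ has a \emph{pointer variable} $t_{u,\beta}$ for each node $\beta$ of $B_u$ other than the root.
\item The same vertex $u$ has a \emph{mark} $y_{u,c,a}$ for each color $c$ and each $a\in\mathbb{Z}_P$.
\item A terminal $v$ has a \emph{test variable} $z_{v,h}$ for each node $h$ of $\Gamma$ other than the sink.
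\end{itemize}

\begin{definition}
The formula $F(\Gamma,d,q,P)$ consists of the clauses
\begin{align}
&\neg t_{u,\beta}\vee t_{u,\beta'}\vee t_{u,\beta''}
 &&\text{$\beta',\beta''$ the children of $\beta$ in $B_u$,}\label{c-ptr}\\
&y_{u_0,c,0}, &&\label{c-src}\\
&\neg t_{u,v}\vee\neg y_{u,c,a}\vee y_{v,c,\,ca+\langle v\rangle}
 &&u\in V_i,\ v\in V_{i+1},\ i+1<d,\label{c-edge}\\
&\neg t_{u,v}\vee\neg y_{u,c,a}\vee z_{v,c}
 &&u\in V_{d-1},\ v\in V_d,\label{c-last}\\
&z_{v,g}\vee\textstyle\bigvee_{h\to g}\neg z_{v,h}
 &&v\in V_d,\ \text{$g$ a gate,}\label{c-test}
\end{align}
for all colors $c$ and all $a\in\mathbb{Z}_P$. The first literal is omitted from (\ref{c-ptr}) if $\beta$ is the root, and from (\ref{c-test}) if $g$ is the sink.
\end{definition}

The length of this formula is $O(dq^2KP+qn^2)$. It is in 3-CNF if every gate has two predecessors.

A \emph{route} is a sequence $\pi=(u_0,u_1,\ldots,u_d)$ with $u_i\in V_i$; there are $q^d$ of them. The \emph{marks of $\pi$} are the variables $y_{u_i,c,a}$ such that $0\le i<d$ and
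\[
a=\langle u_1\rangle c^{i-1}+\langle u_2\rangle c^{i-2}+\cdots+\langle u_i\rangle \pmod P .
\]
There is one for each $i$ and each color. They are the marks that (\ref{c-src}) and (\ref{c-edge}) force when the pointers follow $\pi$. The right-hand side is a polynomial in $c$ of degree less than $d$. Therefore, \emph{if $P$ is prime, any $d$ marks of $\pi$ at the vertex $u_i$ determine $u_1,\ldots,u_i$.}

\begin{lemma}
\label{upper}
The formula $F(\Gamma,d,q,P)$ has a search tree of size at most $(n+3)q^d$.
\end{lemma}

\begin{proof}
The tree follows a route from $u_0$. At a nonterminal vertex $u$, it first branches on the $K$ marks that the route has at $u$. The value false contradicts (\ref{c-src}) or (\ref{c-edge}), so only one branch stays open. The tree then descends $B_u$. At an inner node $\beta$ it branches on $t_{u,\beta'}$ and, if this is false, on $t_{u,\beta''}$. If both are false, (\ref{c-ptr}) is falsified; otherwise it moves to the child found true. This takes $2(q-1)$ nodes, and leaves one open branch with $t_{u,v}$ true for each $v$ in the next layer.

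At a terminal, the tree branches on the $n$ test variables in topological order. The value false contradicts (\ref{c-last}) or (\ref{c-test}). When all are true, the clause of the sink is falsified.

Nonterminal vertices are visited $(q^d-1)/(q-1)$ times, at a cost of $K+2(q-1)\le3(q-1)$ nodes each. Terminals are visited $q^d$ times.
\end{proof}

Each branching variable of this tree can be found in polynomial time from the current assignment. Only the $q^d-1$ nodes labeled with a variable $t_{u,\beta'}$ have two nonempty subtrees, and the others amount to unit propagations. The tree is thus obtained by DPLL even if branching is restricted to pointer variables, possibly with some further pruning.

If the fingerprints are dropped, resolution does much better than this tree.

\begin{lemma}
\label{plain}
If $\Gamma$ is the star, then $\reg(F(\Gamma,d,q,1))\le3dKq^2$.
\end{lemma}

\begin{proof}
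For a terminal $v$, let $C_v$ be its clause (\ref{c-test}). For the other vertices we derive $C_u=\bigvee_c\neg y_{u,c,0}$, going from the last layer to the first. For each $v$ in the layer after $u$, the clause $\neg t_{u,v}\vee C_u$ follows from $C_v$ in $K$ steps with (\ref{c-edge}) or (\ref{c-last}). From these clauses, $C_u$ follows in $2(q-1)$ steps with (\ref{c-ptr}). Finally, $C_{u_0}$ is refuted in $K$ steps with (\ref{c-src}). The total is at most $dq(qK+2q)+K\le3dKq^2$. A path in this proof meets at most one vertex per layer, and resolves each variable of that vertex at most once.
\end{proof}

\section{Resolution}
\label{sec-res}

We now show that, when $P$ is prime, a resolution proof must spend about $E$ steps on each route. We define when a step serves a route, and prove that after a random restriction a step serves hardly more than one route on average. A short proof therefore neglects many routes. These are used to walk from its root to a leaf that cannot exist.

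In this section $\Gamma$ is an $(E,d^2)$-robust test of size $n$, and
\begin{equation}
\label{large}
0<\eps<1,\qquad q\ge(8nd/\eps)^8 .
\end{equation}
We assume that $F(\Gamma,d,q,P)$ has a proof graph with $S<(1-\eps)Eq^d$ steps, and set
\[
p=\frac{\eps}{8d},\qquad w=\Bigl\lceil\frac{5dn\ln q}{p}\Bigr\rceil .
\]
From $\ln q\le\sqrt q$ we get $w+1\le42d^2n\sqrt q/\eps$. Together with $q-2\ge q/2$ and (\ref{large}), this gives
\begin{equation}
\label{room}
\frac{d(w+1)}{p(q-2)}\le\frac{672\,d^4n}{\eps^2\sqrt q}\le\frac{\eps}{4}.
\end{equation}

\subsection{A Random Restriction}

A vertex $u$ is \emph{aimed at} $v$ if its true pointer variables are exactly those on the branch of $B_u$ that ends in $v$. In each of $V_1,\ldots,V_d$ we reserve two vertices, the \emph{drains} of kind $1$ and of kind $2$. The other $q-2$ vertices of the layer are \emph{ordinary}.

The ordinary vertices receive types independently. A nonterminal one is \emph{free} with probability $p$, \emph{full} of kind $1$ or of kind $2$ with probability $p/2$ each, and \emph{blank} otherwise. A terminal one is free with probability $p$ and blank otherwise. The vertex $u_0$ is always free, and each drain is full of its own kind. A partial assignment $\omega$ sets the variables of all vertices that are not free, as follows; all random choices are independent.

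\begin{itemize}
\item At a full nonterminal vertex of kind $\kappa$, the marks of color $\kappa$ are false and all other marks are true. The vertex is aimed at the drain of kind $\kappa$ in the next layer.
\item At the terminal drain $v$ of kind $\kappa$, the variable $z_{v,h}$ is false exactly when $h$ is the input $\kappa$ or a descendant of it.
\item At a blank nonterminal vertex $u$, all marks are false. One of the two subtrees of the root of $B_u$ is chosen uniformly. The pointer variables are true in it and false in the other.
\item At a blank terminal, one uniformly chosen test variable is true and the others are false.
\end{itemize}

The clauses (\ref{c-ptr}) and (\ref{c-test}) of these vertices are satisfied; for blank terminals, this is because each gate has two distinct predecessors. The clauses (\ref{c-edge}) and (\ref{c-last}) are satisfied whenever $u$ is not free.

A clause \emph{mentions} a vertex if it contains one of its variables. It \emph{holds} the vertex if it contains one of its pointer variables, with either sign, or the negation of one of its marks. A clause \emph{survives} if $\omega$ does not satisfy it, and a step survives if its clause does. A route is \emph{free} if all its vertices are.

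Consider a literal of an ordinary vertex. The probability that $\omega$ makes it true is at least $(1-2p)/2$ for a pointer literal, $1-2p$ for a negated mark, $p/2$ for a positive mark, and $(1-p)/n$ for a test literal. As a result, each ordinary vertex mentioned by a clause satisfies it with probability at least $p/n$, and each one held by it does so with probability at least $1/2-p$.

\subsection{Counting the Routes}

If $P$ is prime, we call a vertex \emph{heavy} in a clause when the clause contains the negations of at least $d$ of its marks. If $P=1$, no vertex is heavy.

\begin{definition}
A step with clause $C$ \emph{serves} the route $\pi=(u_0,\ldots,u_d)$ if:
\begin{enumerate}
\item[(S1)] its pivot is a test variable of $u_d$;
\item[(S2)] every mark of $u_1,\ldots,u_{d-1}$ that is negated in $C$ is a mark of $\pi$;
\item[(S3)] $C$ holds all of $u_{i+1},\ldots,u_{d-1}$, where $i$ is the largest index in $\{1,\ldots,d-1\}$ such that $u_i$ is heavy in $C$, and $i=0$ if there is none.
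\end{enumerate}
\end{definition}

A route without drains is free with probability $p^d$. The next lemma therefore says that a step is worth little more than one route.

\begin{lemma}
\label{count}
For every step,
\[
\sum_{\pi\text{ served by the step}}\Pr[\pi\text{ is free and the step survives}]\le p^d(1+2p)^d .
\]
\end{lemma}

\begin{proof}
Let $C$ be the clause of the step, and let $e_l$ be the number of ordinary vertices of $V_l$ that it holds. Only routes without drains contribute to the sum. For such a served route, take $i$ as in (S3), let $j=\max(i,1)$, and call $(u_j,\ldots,u_{d-1})$ its \emph{tail}. All vertices of the tail are held, and only the first can be heavy.

Distinct served routes have distinct tails. Indeed, $u_d$ is determined by the pivot. If the tail does not begin with a heavy vertex, it contains all of $u_1,\ldots,u_{d-1}$. If it does, then by (S2) the clause $C$ displays $d$ marks of the route at that vertex, and these determine the earlier vertices.

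Now choose a held ordinary vertex uniformly from each of $V_{d-1},V_{d-2},\ldots,V_1$ in turn. Stop as soon as a heavy vertex is chosen, and give up if a layer offers no choice. The tail of a served route is the outcome with probability $\prod_{l=j}^{d-1}1/e_l$. These products therefore add up to at most $1$.

Let $\theta=1/2+p$. Since $1/2\le\theta\le2/3$, we have $e\,\theta^{e-1}\le2\theta$ for every integer $e\ge1$. In each layer $l$ of the tail, $e_l-1$ held ordinary vertices are not on the route, and none of them may satisfy $C$ if the step is to survive. By independence, the term of the route is at most
\[
p^d\prod_{l=j}^{d-1}\theta^{e_l-1}\le p^d(2\theta)^d\prod_{l=j}^{d-1}\frac1{e_l}.
\]
Summing over the routes proves the claim.
\end{proof}

\begin{lemma}
\label{family}
There are a value of $\omega$ and a nonempty set $\mathcal H$ of free routes such that:
\begin{enumerate}
\item the clause of every surviving step mentions at most $w$ ordinary vertices;
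\item every route of $\mathcal H$ is served by fewer than $E$ surviving steps;
\item if $(u_0,\ldots,u_d)\in\mathcal H$ and $i<d$, the routes of $\mathcal H$ that begin with $u_0,\ldots,u_i$ pass through at least $w+2$ vertices of $V_{i+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N_l$ be the number of free vertices in $V_l$. The number of free routes is $Y=N_1\cdots N_d$. Its expectation is $\mu=(p(q-2))^d$, which is at least $1$ by (\ref{room}). We compare $Y$ with three other quantities.

Let $Y_1$ be the number of free routes served by at least $E$ surviving steps. We have $(1+2p)^d\le\exp(\eps/4)$. Since $2d/(q-2)\le\eps/4$ by (\ref{room}), we also have $(q/(q-2))^d\le\exp(\eps/4)$. By Lemma~\ref{count},
\[
\mathbb{E}[Y_1]\le\frac SE\,p^d(1+2p)^d\le(1-\eps)\exp(\eps/2)\,\mu\le(1-\eps/2)\,\mu .
\]

Let $Y_2=(w+1)\sum_{j=1}^d\prod_{l\ne j}N_l$. The layers are independent, so (\ref{room}) gives $\mathbb{E}[Y_2]\le\eps\mu/4$.

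Let $Y_3$ be $q^d$ if Condition~1 fails, and $0$ otherwise. As $S\le nq^d\le q^{2d}$,
\[
\mathbb{E}[Y_3]\le q^d\,S\,(1-p/n)^w\le q^{3d}q^{-5d}<\eps\mu/4 .
\]

Some $\omega$ therefore has $Y>Y_1+Y_2+Y_3$. It satisfies Condition~1, because $Y\le q^d$. Start from all free routes and delete those counted by $Y_1$. Then, as long as some initial segment $u_0,\ldots,u_i$ of a remaining route violates Condition~3, delete all routes that begin with it. Each segment is treated at most once, and this deletes at most $(w+1)N_{i+2}\cdots N_d$ routes. There are $N_1\cdots N_i$ free segments ending in $V_i$, so at most $Y_2$ routes are deleted in this way. The set $\mathcal H$ that remains is not empty.
\end{proof}

\subsection{Changing the Route}

Fix $\omega$ and $\mathcal H$ as in Lemma~\ref{family}. For $\pi=(u_0,\ldots,u_d)\in\mathcal H$, let $X(\pi)$ be the set of nodes $h$ such that $z_{u_d,h}$ is the pivot of a surviving step that serves $\pi$. Since $|X(\pi)|<E$, we can fix a gate $g(\pi)$ whose cone $D(\pi)$ outside $X(\pi)$ contains at least $d^2$ inputs. This cone is disjoint from $X(\pi)$ and contains a predecessor of $g(\pi)$. A clause \emph{avoids} $\pi$ if it contains no variable $z_{u_d,h}$ with $h\in D(\pi)$.

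\begin{definition}
For $\pi\in\mathcal H$, a \emph{$\pi$-assignment} is a total assignment extending $\omega$ such that:
\begin{enumerate}
\item[(A1)] every free nonterminal vertex is aimed at a free vertex, and $u_i$ is aimed at $u_{i+1}$ for all $i<d$;
\item[(A2)] the true marks of $u_0,\ldots,u_{d-1}$ are exactly the marks of $\pi$;
\item[(A3)] $z_{u_d,h}$ is false exactly when $h$ is $g(\pi)$ or a descendant of it;
\item[(A4)] no free vertex outside $\pi$ that has a true mark is aimed at a vertex of $\pi$;
\item[(A5)] the only falsified clause of the formula is the clause (\ref{c-test}) of $u_d$ and $g(\pi)$.
\end{enumerate}
\end{definition}

A $\pi$-assignment exists for every $\pi\in\mathcal H$: follow (A1)--(A3), and set to false all marks and test variables of the free vertices outside $\pi$. The clause named in (A5) does not avoid $\pi$.

\begin{lemma}
\label{reroute}
Let $C$ be the clause of a step. Suppose that $C$ avoids $\pi\in\mathcal H$ and is falsified by a $\pi$-assignment. Let $1\le l\le d-1$, and let $c$ be an input in $D(\pi)$. Suppose also that $C$ does not hold $u_l$, and contains no negated mark of color $c$ at $u_{l+1},\ldots,u_{d-1}$.

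Then there is a route $\pi'=(u_0,\ldots,u_l,u'_{l+1},\ldots,u'_d)\in\mathcal H$ such that $C$ is falsified by a $\pi'$-assignment, and no $u'_i$ is on $\pi$ or is mentioned by $C$.
\end{lemma}

\begin{proof}
We modify the assignment in three stages, none of which changes a variable of $C$.

First, set to false the marks of color $c$ at $u_{l+1},\ldots,u_{d-1}$. Those that were true could only occur negated in $C$, so they do not occur in it. Choose a path from $c$ to $g(\pi)$ whose nodes before $g(\pi)$ are in $D(\pi)$, and set $z_{u_d,h}$ to false for these nodes $h$. These variables are not in $C$, which avoids $\pi$. Every gate on the path, including $g(\pi)$, now has a false predecessor, so all clauses (\ref{c-test}) are satisfied. By (A4) and the definition of $\omega$, the only vertex $u$ with a true mark and with $t_{u,u_{i+1}}$ true is $u_i$. Hence the only falsified clause is now one of type (\ref{c-edge}) or (\ref{c-last}), of color $c$, containing $\neg t_{u_l,u_{l+1}}$.

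Second, let $W$ consist of $u_0$, the free vertices mentioned by $C$, and all vertices reached from these along the pointers. It contains all vertices of $\pi$. The clause $C$ survives, since an extension of $\omega$ falsifies it. By Condition~1 of Lemma~\ref{family}, $W$ has at most $w+1$ vertices in each layer. Set to false all marks and test variables of the free vertices outside $W$. No further clause is falsified, because a vertex that still has a true mark is either full, and aimed at a drain, or in $W$, and aimed at a vertex of $W$.

Third, use Condition~3 of Lemma~\ref{family} to choose $u'_{l+1},\ldots,u'_d$ outside $W$, one after the other, so that $\pi'\in\mathcal H$. These vertices are free, so they are not mentioned by $C$, and they are not on $\pi$. Aim $u_l$ at $u'_{l+1}$; the pointer variables of $u_l$ are not in $C$, which does not hold $u_l$. Set the variables of $u'_{l+1},\ldots,u'_d$ as (A1)--(A3) require for $\pi'$.

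Now $t_{u_l,u_{l+1}}$ is false, so the clause falsified in the first stage is satisfied. A free vertex outside $\pi'$ with a true mark belongs to $W$ and is still aimed at a vertex of $W$, hence not at any $u'_i$. Nor is it aimed at one of $u_1,\ldots,u_l$: this follows from (A4) for $\pi$ if the vertex is not on $\pi$, and from its lying beyond $V_l$ if it is. This proves (A4) for $\pi'$. The clauses (\ref{c-edge}) and (\ref{c-last}) leaving such vertices are still satisfied, and those leaving the vertices of $\pi'$ are satisfied by (A1)--(A3). The only falsified clause is thus the clause (\ref{c-test}) of $u'_d$ and $g(\pi')$, which is (A5).
\end{proof}

\begin{theorem}
\label{lower}
Let $\Gamma$ be an $(E,d^2)$-robust test of size $n$, let $0<\eps<1$, and let $q\ge(8nd/\eps)^8$. Then:
\begin{enumerate}
\item $r(F(\Gamma,d,q,P))\ge(1-\eps)Eq^d$ for every prime $P\ge q$;
\item $s(F(\Gamma,d,q,1))\ge(1-\eps)Eq^d$.
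\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that a smaller proof or search tree exists, and apply the lemmas above to its proof graph. We walk down from the root, keeping a route $\pi\in\mathcal H$ and a $\pi$-assignment such that the current clause $C$ is falsified and avoids $\pi$. Any route of $\mathcal H$ will do at the root. At a leaf, $C$ contains a falsified clause of the formula, and by (A5) it does not avoid $\pi$. It is therefore enough to show that the walk can always move from a step to a child.

\emph{Part 1.} If the pivot is not a variable $z_{u_d,h}$ with $h\in D(\pi)$, we move to a falsified child, which still avoids $\pi$. Otherwise $h\notin X(\pi)$; since the step survives, it does not serve $\pi$. Condition (S1) is true, and so is (S2), by (A2) and because $C$ is falsified. Hence (S3) fails. This means that some $u_l$ with $1\le l\le d-1$ is not held, and none of $u_{l+1},\ldots,u_{d-1}$ is heavy. These vertices have fewer than $d^2$ negated marks in $C$, so some input $c\in D(\pi)$ is the color of none of them. We switch to the route $\pi'$ and the assignment given by Lemma~\ref{reroute}, and move to a falsified child. The terminal $u'_d$ is not mentioned by $C$, and is not the vertex of the pivot. The child therefore avoids $\pi'$.

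\emph{Part 2.} Here the proof graph is a search tree, so the clause only grows along the walk. We keep one more invariant: if $C$ mentions $u_j$, then it holds $u_1,\ldots,u_{j-1}$. If the pivot does not belong to a vertex of $\pi$, we move to the falsified child. Suppose that it belongs to $u_j$.

If $C$ holds $u_1,\ldots,u_{j-1}$, we again move to the falsified child, and the new invariant is preserved. If in addition $j=d$, the step survives and serves $\pi$. Its pivot is then some $z_{u_d,h}$ with $h\in X(\pi)$, so the child avoids $\pi$.

Otherwise $C$ does not hold some $u_l$ with $1\le l<j$. By the invariant it mentions none of $u_{l+1},\ldots,u_d$, so Lemma~\ref{reroute} applies with any input $c\in D(\pi)$. We switch to $\pi'$ and move to the falsified child. This child mentions none of $u'_{l+1},\ldots,u'_d$, and all invariants are preserved.
\end{proof}

\section{Formulae of Given Proof Size}
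\label{sec-given}

For the star, Lemma~\ref{upper} and Theorem~\ref{lower} give
\[
(1-\eps)(K-d^2+1)\,q^d\le r(F)\le s(F)\le(K+3)\,q^d
\]
when $P$ is prime, $K\ge d^2$ and $q$ satisfies (\ref{large}). The two sides are close when $K$ is much larger than $d^2$. It remains to choose the parameters so as to meet a given size. In this section $1/\eps$ is an integer greater than $1$.

\begin{theorem}
\label{main}
Given an integer $k\ge1$ and $\eps$, one can build in time polynomial in $\log k$ and $1/\eps$ an unsatisfiable formula $F_k$ such that
\[
(1-\eps)k\le r(F_k)\le\reg(F_k)\le s(F_k)\le k .
\]
In the same time one can build a formula $H_k$ such that $(1-\eps)k\le s(H_k)\le k$, while $\reg(H_k)$ is bounded by a polynomial in $\log k$ and $1/\eps$.
\end{theorem}

\begin{proof}
Let $\delta=\eps/3$, and define the integers
\[
\ell=\lceil\log_2k\rceil+1,\qquad K=(\ell^2+2)/\delta,\qquad Q=(8K\ell/\delta)^8 .
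\]
Let $M=k/(K+3)$. If $M<Q$, the chain with $k$ variables of Section~\ref{sec-prelim} has polynomial length, and can be taken for both $F_k$ and $H_k$.

Otherwise, let $d$ be the largest integer with $Q^d\le M$, and let $q=\lfloor M^{1/d}\rfloor$. Then $1\le d\le\ell$ and $Q\le q<Q^2$. Let $P$ be a prime between $q$ and $2q$, and let $\Gamma$ be the star with $K$ inputs. We take $F_k=F(\Gamma,d,q,P)$ and $H_k=F(\Gamma,d,q,1)$. Both are built in polynomial time, and Lemma~\ref{plain} bounds $\reg(H_k)$.

By Lemma~\ref{upper}, both formulae have search trees of size at most $(K+3)q^d\le k$. The star is $(E,d^2)$-robust for
\[
E=K-\ell^2+1\ge(1-\delta)(K+3).
\]
Moreover,
\[
q^d\ge\Bigl(1-\frac d{q+1}\Bigr)(q+1)^d\ge(1-\delta)M .
\]
Theorem~\ref{lower} applies with $\delta$ in place of $\eps$. It shows that $r(F_k)$ and $s(H_k)$ are at least $(1-\delta)^3k\ge(1-\eps)k$.
\end{proof}

With $k=2^N$ and $\eps=1/N$, the formula $F_k$ has length polynomial in $N$, and all three proof sizes are $(1-o(1))2^N$. This answers Question~1: the ratio can tend to $1$.

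The formulae $F_k$ and $H_k$ are the two extreme cases, and their sums give those in between.

\begin{theorem}
\label{pairs}
There is a constant $\lambda$ with the following property. Given $\eps$ and integers $k,k'$ such that $((2+\log_2k')/\eps)^{\lambda}\le k\le k'$, one can build in time polynomial in $\log k'$ and $1/\eps$ a formula $G$ such that $r(G)$ and $\reg(G)$ are between $(1-\eps)k$ and $(1+\eps)k$, and $s(G)$ is between $(1-\eps)k'$ and $(1+\eps)k'$.
\end{theorem}

\begin{proof}
If $k=k'$, take $G=F_k$. Otherwise take $G=F_k+H_{k'-k}$, on disjoint variables. If $\lambda$ is large enough, the assumption implies $\reg(H_{k'-k})+1\le\eps k$. The bounds on $r(G)$ and $\reg(G)$ follow from Lemma~\ref{sum}. The same lemma gives $(1-\eps)k'\le s(G)\le k'+1$, and $1\le\eps k'$.
\end{proof}

Some lower bound on $k$ is necessary. A proof with $k$ steps has at most $k$ pivots, and branching on all of them gives a search tree of size less than $2^k$.

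\section{Short Clauses}
\label{sec-short}

Theorem~\ref{main} allows an error $\eps$, and its formulae have clauses with $K$ literals. We first show that neither can be avoided, and then see how much of the theorem remains for 3-CNF.

\begin{theorem}
\label{saving}
Let $F$ be an unsatisfiable formula with $m$ clauses and $N\ge1$ variables.
\begin{enumerate}
\item $r(F)\le(1-1/N)\,s(F)+m^2$.
\item If each clause has at most $b$ literals, where $b\ge2$, then
\[
r(F)\le(1-1/b)\,s(F)+2(m+1)^{2b+2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $s(F)\ge1$. Take an optimal search tree, and label each empty subtree with a clause falsified there. Call a node \emph{final} if both its subtrees are empty, and \emph{forced} if exactly one is. By optimality, the label of an empty subtree contains the variable of its parent.

\emph{Part 1.} The resolvent of the two labels below a final node is falsified at that node. There are at most $m^2$ such resolvents. Once they are derived and added to $F$, all the final nodes can be replaced by empty subtrees. Every node is on a branch that ends in a final node, and a branch has at most $N$ nodes. At least $s(F)/N$ nodes are therefore removed.

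\emph{Part 2.} For a forced node $\sigma$, let $A_\sigma$ be the label of its empty subtree. Join $\sigma$ to each forced ancestor whose variable occurs in $A_\sigma$. There are at most $b-1$ of these. Proceeding from the root, we can thus split the forced nodes into $b$ classes, none of which contains two joined nodes. Let $I$ be the largest class, and replace each node of $I$ by its nonempty subtree.

Consider a remaining empty subtree, with label $B$. For each former ancestor $\sigma\in I$ whose variable occurs in $B$, resolve with $A_\sigma$ on this variable. This is possible because the variable has opposite signs in $B$ and in $A_\sigma$. The other literals of $A_\sigma$ are falsified by ancestors of $\sigma$ that are not in $I$. The result is therefore falsified by the shortened branch, and becomes the new label. It is determined by a sequence of at most $b+1$ clauses of $F$. Hence there are at most $M=(m+1)^{b+1}$ new labels, and all are derived in at most $bM$ steps.

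The final nodes are still final, and are removed as in Part~1 at the cost of $M^2$ further steps. If the tree had $f_1$ forced and $f_2$ final nodes, counting its empty subtrees gives $f_1+2f_2=s(F)+1$. We have removed at least $f_1/b+f_2\ge s(F)/b$ nodes, and have spent at most $bM+M^2\le2M^2$ steps.
\end{proof}

By Part~1, if $s(F)\ge2Nm^2$ and $r(F)\ge(1-\eps)s(F)$, then $N\ge1/(2\eps)$. So Theorem~\ref{main} cannot hold with $\eps=0$, and a polynomial dependence on $1/\eps$ is necessary. By Part~2, the ratio $s(F)/r(F)$ is at least $3/2-o(1)$ on 3-CNF formulae of superpolynomial proof size.

To keep the ratio bounded in 3-CNF, we need a test with two predecessors per gate in which $E$ is proportional to the size. A binary tree in place of the star does not work, since few nodes cut it into small cones. We use instead the grates of Valiant \cite{valiant}, which Schnitger showed to exist with linearly many edges.

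\begin{lemma}[\cite{schnitger}; see also \cite{klawe}]
\label{grate}
There is a constant $\gamma>0$ such that, for infinitely many $N$, some DAG with $N$ inputs, $N$ outputs and $O(N)$ edges has the following property: after any set of at most $\gamma N$ nodes is removed, at least $\gamma N^2$ input--output pairs are still joined by a directed path.
\end{lemma}

\begin{theorem}
\label{three}
There are constants $\rho$ and $\eta>0$ and unsatisfiable 3-CNF formulae $F$, with arbitrarily large number of clauses $m$, such that
\[
2^{m^\eta}\le r(F)\le s(F)\le\rho\,r(F).
\]
\end{theorem}

\begin{proof}
Let $G$ be a graph of Lemma~\ref{grate} with $N$ large. We may assume that it has $O(N)$ nodes and no parallel edges. We build a test $\Gamma$ from it. For each node $v$ of $G$, in topological order, take two new inputs and a binary tree of new gates. The leaves of this tree are the two inputs and the roots of the trees of the predecessors of $v$. The new inputs and gates form the \emph{part} of $v$. A last binary tree joins all the roots, and its own root is the sink. Every gate has two predecessors, and the size is $n=O(N)$.

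Let $E=\lceil\gamma N\rceil$ and $|X|<E$. Remove from $G$ the nodes whose part meets $X$; there are at most $\gamma N$ of them. Some output $v$ is still reached from at least $\gamma N$ inputs of $G$. The cone outside $X$ of the root of the tree of $v$ contains the inputs of $\Gamma$ in the parts of all these nodes. The test is therefore $(E,d^2)$-robust for $d=\lfloor\sqrt{\gamma N}\rfloor$.

Let $q=(16nd)^8$, let $P$ be a prime between $q$ and $2q$, and let $F=F(\Gamma,d,q,P)$. This formula is in 3-CNF and has length polynomial in $N$. Lemma~\ref{upper} and Theorem~\ref{lower} with $\eps=1/2$ give
\[
\tfrac12Eq^d\le r(F)\le s(F)\le(n+3)q^d .
\]
The ratio $(n+3)/E$ is bounded by a constant, and $\frac12Eq^d\ge2^d=2^{\Omega(\sqrt N)}$.
\end{proof}

\section{Conclusions}
\label{sec-concl}

The least advantage of resolution over backtracking on exponentially hard formulae is a factor $1+o(1)$ if clauses may be long, and a constant factor of at least $3/2$ if they have at most three literals. On the formulae $F_k$, a simple branching rule is within a factor $1/(1-\eps)$ of every resolution proof. No choice of the clauses to resolve improves on it further, however much time is spent in making the choice. The same bound applies to the resolution steps performed by a solver with clause learning and restarts.

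We do not prove the Exponential Exact Formulae Conjecture of \cite{lib}, which asks for an optimal search tree of size exactly $2^N$. Theorem~\ref{main} gives an inverse-polynomial relative error instead, but gives it for backtracking, regular resolution and unrestricted resolution with one formula. By Theorem~\ref{saving}, the exact version of this simultaneous statement is false.

We now turn to related work. The separations of \cite{begj,biw} concern the largest ratio between $s$ and $r$. For the smallest, the closest result we know is due to Atserias, Lauria and Nordstr\"om \cite[Theorem 3.1]{aln}, whose aim was to relate size and width. Their 3-CNF formulae, with parameters $n$ and $k$, have tree-like proofs of size $O(k^kn^k)$ and require resolution proofs of size $\Omega(n^{k-1}/(4k\log n)^k)$. The two bounds differ by a factor of order $n(4k^2\log n)^k$, which is polynomial only when the sizes are at most quasi-polynomial. Beck and Impagliazzo \cite{bi} give $b$-CNF formulae on $N$ variables that require regular proofs of size $2^{(1-\eps_b)N}$, where $\eps_b$ tends to $0$ as $b$ grows. These are much harder than ours relative to the number of variables. The bound is for regular resolution, however, and is a factor $2^{\eps_bN}$ below the size of the complete search tree.

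Several of our tools come from earlier papers. With $P=1$ and the star, our formula is an encoding of the colored local search principle of Kraj\'{\i}\v{c}ek, Skelley and Thapen \cite{kst}. Thapen \cite{thapen} showed that this principle has short proofs but no proofs that are both short and narrow, and Lemma~\ref{plain} is essentially his short proof. The fingerprints are a Reed--Solomon code \cite{rs}. Leaving only a random set of vertices free is in the spirit of the restrictions for relativized formulae in \cite{dr,aln}. Counting how many objects one clause can account for goes back to Haken \cite{haken}, and the walk in Theorem~\ref{lower} is an adversary strategy in the sense of Pudl\'ak \cite{pudlak}. What we add is the use of fingerprints to make the short proof as long as the search tree, and the nearly lossless count of Lemmas~\ref{count} and~\ref{family}.

Three questions remain open. The first is the best constant in Theorem~\ref{three}. The second concerns the exponent: our polynomials have large degree, so $\eta$ is small, and we do not know whether the ratio can be bounded, or even polynomial, when the proof size is $2^{\Omega(m)}$. The third concerns restricted branching. Our trees use different pointer variables on different branches. We do not know whether there are formulae of length polynomial in $N$ that DPLL refutes by branching on one fixed set of $N$ variables, and that require $2^N/N^{O(1)}$ resolution steps.

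\begin{thebibliography}{99}

\bibitem{aln}
A.~Atserias, M.~Lauria, and J.~Nordstr\"om.
Narrow proofs may be maximally long.
\emph{ACM Transactions on Computational Logic}, 17(3), 2016.
Theorem numbering as in arXiv:1409.2731.

\bibitem{bi}
C.~Beck and R.~Impagliazzo.
Strong ETH holds for regular resolution.
In \emph{Proceedings of STOC}, 2013.

\bibitem{biw}
E.~Ben-Sasson, R.~Impagliazzo, and A.~Wigderson.
Near optimal separation of tree-like and general resolution.
\emph{Combinatorica}, 24(4), 2004.

\bibitem{begj}
M.~L. Bonet, J.~L. Esteban, N.~Galesi, and J.~Johannsen.
On the relative complexity of resolution refinements and cutting planes proof systems.
\emph{SIAM Journal on Computing}, 30(5), 2000.

\bibitem{dr}
S.~Dantchev and S.~Riis.
On relativisation and complexity gap for resolution-based proof systems.
In \emph{Proceedings of CSL}, 2003.

\bibitem{dll}
M.~Davis, G.~Logemann, and D.~Loveland.
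A machine program for theorem-proving.
\emph{Communications of the ACM}, 5(7), 1962.

\bibitem{haken}
A.~Haken.
The intractability of resolution.
\emph{Theoretical Computer Science}, 39, 1985.

\bibitem{klawe}
M.~M. Klawe.
Shallow grates.
Technical Report 92-03, Department of Computer Science, University of British Columbia, 1992.

\bibitem{kst}
J.~Kraj\'{\i}\v{c}ek, A.~Skelley, and N.~Thapen.
NP search problems in low fragments of bounded arithmetic.
\emph{Journal of Symbolic Logic}, 72(2), 2007.

\bibitem{lib}
P.~Liberatore.
Complexity results on DPLL and resolution.
\emph{ACM Transactions on Computational Logic}, 7(1), 2006.
arXiv:cs/0209032.

\bibitem{pudlak}
P.~Pudl\'ak.
Proofs as games.
\emph{American Mathematical Monthly}, 107(6), 2000.

\bibitem{rs}
I.~S. Reed and G.~Solomon.
Polynomial codes over certain finite fields.
\emph{Journal of the Society for Industrial and Applied Mathematics}, 8(2), 1960.

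\bibitem{robinson}
J.~A. Robinson.
A machine-oriented logic based on the resolution principle.
\emph{Journal of the ACM}, 12(1), 1965.

\bibitem{schnitger}
G.~Schnitger.
On depth-reduction and grates.
In \emph{Proceedings of FOCS}, 1983.

\bibitem{thapen}
N.~Thapen.
A tradeoff between length and width in resolution.
\emph{Theory of Computing}, 12(5), 2016.

\bibitem{valiant}
L.~G. Valiant.
Graph-theoretic arguments in low-level complexity.
In \emph{Proceedings of MFCS}, 1977.

\end{thebibliography}

\end{document}
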